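\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\tA}{\widetilde A}

\begin{document}
\title{Normal Approximations of Every Order for Needlet Coefficients on Spherical Poisson Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take any $d$ needlet coefficients at frequency $B^j$ of a spherical Poisson field with $R$ expected points, and put $\eps=B^j/\sqrt R$. Durastanti, Marinucci and Peccati bounded their distance to Gaussianity by $Cd\eps$ plus a covariance term, and recent general results give $C\sqrt d\,\eps$. We show that, for every $m$, an explicit polynomial of degree at most $m+1$ in the coefficients is within $C_m\sqrt d\,\eps^{m+1}$ of a standard Gaussian vector, both in Wasserstein distance and in total variation. The law of the untransformed coefficients has an expansion of the same accuracy. No condition is placed on the dimension, on the locations or on the covariance matrix. The rate is attained for every $m$, and for separated locations we find the exact leading term of the Wasserstein error.
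\end{abstract}

\section{Introduction}

This paper gives normal approximations of arbitrarily high order for vectors of wavelet coefficients of a Poisson measure on the sphere. The dimension of the vectors is unrestricted, and may be far larger than the number of observations seen by a single wavelet. The approximations are of Cornish--Fisher type, and most of the work consists in proving that their remainders, measured in any given direction, do not depend on the dimension.

\subsection{Motivation and overview}

Joint tests on needlet coefficients, for example in the search for point sources of cosmic rays, call for the law of a long vector $\tb=(\tb_1,\dots,\tb_d)$ of standardized coefficients at a scale $j$. If $R$ points are expected in all, each coefficient sees about $\eps^{-2}$ of them, where $\eps=B^j/\sqrt R$. Let $\rho B^{-j}$ be the least distance between the centres of the chosen needlets. Using the Stein--Malliavin bounds of \cite{PZ}, Durastanti, Marinucci and Peccati \cite[Theorem 5.5]{DMP} proved for evenly spread centres that
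\begin{equation}\label{e:dmp}
d_2(\tb,Z)\le C_\tau\, d\,\big(\eps+(1+\rho)^{-\tau}\big),
\end{equation}
where $Z$ is standard Gaussian and $d_2$ is a smooth distance. Related models are treated in \cite{BDMT,CD}.

General Wasserstein bounds have since improved considerably, through the work of Zhai \cite{Zhai}, Eldan, Mikulincer and Zhai \cite{EMZ}, Bonis \cite{Bonis}, and Fang, Su, Wang and Wang \cite{FSWW}. Ruan \cite{Ruan} controls all coordinates with a single coupling. For whitened needlet coefficients the best of these results give the order $\sqrt d\,\eps$, so they apply when $d\ll\eps^{-2}$. For a complete scale, where $d\approx B^{2j}$, this means $B^{2j}\ll R^{1/2}$, although a single coefficient is nearly Gaussian as soon as $B^{2j}\ll R$.

To close this gap one has to go beyond the first order. In fixed dimension and under Cram\'er's condition, Davie \cite{Davie} and Zhang \cite{Zhang} approximate normalized sums in Wasserstein distance by polynomials of a Gaussian vector, extending the idea of Cornish and Fisher \cite{CF}. These are the closest predecessors of our results, but their constants depend on the dimension. The leading term of the Wasserstein error is studied in \cite{Rio,Bonis2}. High-dimensional Edgeworth expansions are available for special classes of sets \cite{Koike,Zhilova}. The moment-matching couplings of \cite{CMU} approach the inverse square root of the sample size without passing it. Lattice examples \cite{Zhai} show that, for continuous approximating laws, this barrier cannot be passed under moment assumptions alone.

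\subsection{Main contributions}

Let $n\le d$ be the rank of the covariance matrix $\Gamma$ of $\tb$. Write $\tb=\Theta F$, where $F\in\R^n$ is a linear function of $\tb$ with identity covariance. From the cumulants $\kappa_3,\dots,\kappa_{m+2}$ of $F$ we construct polynomial maps $S_m,T_m$ of degree at most $m+1$. The first ones are $S_0=T_0=\mathrm{id}$ and
\[
S_1(x)=x-\tfrac16\kappa_3[x\otimes x-I],\qquad T_1(z)=z+\tfrac16\kappa_3[z\otimes z-I].
\]
Our main result, Theorem \ref{t:main}, gives for every $m\ge0$
\begin{equation}\label{e:intro}
\mathrm{dist}\big(S_m(F),Z\big)+\mathrm{dist}\big(\tb,\Theta T_m(Z)\big)\le C_m\sqrt d\,\Big(\frac{B^j}{\sqrt R}\Big)^{m+1}.
\end{equation}
Here dist may be $d_2$, a Wasserstein distance or the total variation distance. The bound comes from a coupling whose error is $O(\eps^{m+1})$ in every direction. The matrix $\Gamma$ may be singular, and the density of the points need only be bounded above and below. In particular, \emph{all} the coefficients of a scale can be normalized jointly whenever $B^{2j}\le R^\alpha$ for some $\alpha<1$.

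Theorem \ref{t:sharp} shows that the rate in (\ref{e:intro}) is attained for each $m$. It also yields the exact behaviour of the left side of (\ref{e:dmp}): for uniformly distributed points, in the regime of \cite[Corollary 5.6]{DMP}, we obtain $d_2(\tb,Z)\sim c_b\sqrt d\,\eps$ with an explicit $c_b$. The quadratic Wasserstein upper bound for $m=0$ is the case covered by the general theory above, and we do not claim it as new.

\subsection{About the proof}

We cut the sphere into cells slightly smaller than $B^{-j}$ and expand, in each cell, a vector of fixed dimension. The cell counts are integers, so Cram\'er's condition fails. We overcome this by splitting off a Gaussian noise from the other coordinates. Because needlets contain no low frequencies, this noise can be moved onto the counts. The outcome is a polynomial in many Gaussian variables, which we reduce to $T_m(Z)$ by measure-preserving flows.

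Several tools are borrowed. The reduction imitates the Lie series construction of normal forms \cite{Deprit}, with flows of the kind studied in \cite{Cruzeiro}. Bounding tensor contractions through their flattenings is an idea found in \cite{HP,MS}. The passage to total variation by integration by parts and smoothing is in the spirit of \cite{BC,NP}.

\subsection{Plan}

Section \ref{s:wick} constructs $S_m$ and $T_m$. Section \ref{s:needlets} describes the needlet coefficients and bounds their cumulants. Section \ref{s:cell} deals with one cell. The main results are stated and proved in Section \ref{s:multi}.

\section{Wick powers and Cornish--Fisher maps}\label{s:wick}

For a random vector $Y$ we write
\[
\|Y\|_p=(\E|Y|^p)^{1/p},\qquad [Y]_p=\sup_{|u|=1}\|\langle u,Y\rangle\|_p .
\]
By Minkowski's inequality, $\|AY\|_p\le\|A\|_{HS}[Y]_p$ for a matrix $A$ and $p\ge2$. The Wasserstein distance $\W_p(Y,Y')$ is the infimum of $\|Y-Y'\|_p$ over couplings. The distance $d_2(Y,Y')$ is the supremum of $|\E g(Y)-\E g(Y')|$ over $g\in C^2$ with $|\nabla g|\le1$ and $\|\nabla^2g\|_{op}\le1$. Thus $d_2\le\W_1\le\W_2$.

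The letters $Z,W,G$ denote standard Gaussian vectors. Constants may depend on fixed orders, degrees and exponents, and on the parameters $B,b,\zeta_1,\zeta_2$ of Section \ref{s:needlets}. They never depend on $j,R,d,n$ or the number of cells.

\subsection{A norm for cumulant tensors}

\begin{definition}
A \emph{flattening} of a tensor $A$ of order at least two is the operator obtained by dividing its indices into two non-empty groups, inputs and outputs. We let $\|A\|_*$ be the largest operator norm of a flattening of $A$.
\end{definition}

This norm is invariant under permutations of the indices, so symmetrization does not increase it. Applying a matrix to one index multiplies it by at most the operator norm of the matrix. The norm of an orthogonal direct sum is the largest norm of a summand.

\begin{lemma}\label{l:contr}
If $A$ and $A'$ are contracted along at least one pair of indices, and each keeps at least one index, the result has norm at most $\|A\|_*\|A'\|_*$.
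\end{lemma}

\begin{proof}
Divide the remaining indices into inputs and outputs. After exchanging $A$ and $A'$ if necessary, $A$ has an input and $A'$ has an output. Regard the contracted indices as outputs of $A$ and inputs of $A'$. The flattening is then the product of a flattening of $A'$ and one of $A$, each tensored with an identity.
\end{proof}

The \emph{Wick powers} of a centered vector $Y$ with finite moments are defined by the formal identity
\[
\sum_{k\ge0}\frac1{k!}\langle t^{\otimes k},\wick{Y^k}\rangle=\frac{e^{\langle t,Y\rangle}}{\E e^{\langle t,Y\rangle}} .
\]
They are centered for $k\ge1$, and $\wick{Z^k}=H_k(Z)$ is the Hermite tensor. If $A$ has order $k+1$ and is symmetric in its last $k$ indices, $A[\wick{Y^k}]$ is the vector obtained by contracting these indices.

We use the \emph{diagram formula} \cite{GS}. Consider $l\ge2$ vectors $A_i[\wick{Y_i^{k_i}}]$, $k_i\geq1$, and a table whose $i$th row has $k_i$ entries labelled $Y_i$. Their joint cumulant tensor is a sum over those partitions of the table which connect all the rows and have no block inside a single row. The term of a partition is the contraction of $A_1,\dots,A_l$ with the joint cumulant tensors of its blocks.

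\begin{lemma}\label{l:diagram}
The norm $\|\cdot\|_*$ of each term is at most the product of the norms of its factors.
\end{lemma}

\begin{proof}
Contract each block with one of the $A_i$ that it meets. The block keeps an index because it meets another row, and $A_i$ keeps its first index. This leaves a connected network of $l$ tensors, each with a free index. Merge neighbours one pair at a time, contracting all the indices they share. Lemma \ref{l:contr} applies at every step.
\end{proof}

Call two centered vectors $Y,Y'$ on one probability space \emph{$(K,\eta)$-close} if, for $2\le k\le K$, the tensors $\cum(Y_1,\dots,Y_k)$ with $Y_i\in\{Y,Y'\}$ have norms $O(1)$ and mutual distances $O(\eta)$ in $\|\cdot\|_*$.

\begin{lemma}\label{l:close}
Let $p$ be even, $\eta\le1$, and let $Y,Y'$ be $(pk,\eta)$-close. Then $\big[A[\wick{Y^k}]\big]_p\le C\|A\|_*$. If $\|A\|_*=O(1)$ and $\|A-A'\|_*=O(\eta)$, then
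\[
\big[A[\wick{Y^k}]-A'[\wick{Y'^k}]\big]_p\le C\eta^{1/p}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l:diagram}, the cumulant of order $l\le p$ of $A[\wick{Y^k}]$ is $O(\|A\|_*^l)$. The cumulant of order $l$ of the difference is an alternating sum of $2^l$ joint cumulants. By the same lemma and multilinearity these are within $O(\eta)$ of one another, so the sum is $O(\eta)$. Now express the $p$th moments through cumulants.
\end{proof}

A polynomial map is \emph{centered} if it has the form $P=\sum_{k\ge1}A_k[H_k]$. We then put $\|P\|_*=\sum_k\|A_k\|_*$, so that $[P(Z)]_p\le C\|P\|_*$. Note that $k!A_k=\cum(P(Z),Z,\dots,Z)$, and that $P$ is a gradient exactly when every $A_k$ is fully symmetric.

\subsection{The maps $T_m$ and $S_m$}

Let $\kappa_2=I$ and let $\kappa_k$, $k\ge3$, be symmetric tensors of order $k$ on $\R^n$. With an auxiliary variable $s$, define $H_k^s$ by
\[
\sum_{k\ge0}\frac1{k!}\langle t^{\otimes k},H_k^s(x)\rangle=\exp\Big(\langle t,x\rangle-\sum_{k\ge2}\frac{s^{k-2}}{k!}\langle\kappa_k,t^{\otimes k}\rangle\Big).
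\]
Thus $H^0_k=H_k$. Set
\[
T_m^s(z)=z+\sum_{r=1}^ms^r\sum_{k\ge1}A_{rk}[H_k(z)],\qquad
S_m^s(x)=x+\sum_{r=1}^ms^r\sum_{k\ge1}\tA_{rk}[H^s_k(x)],
\]
where, writing $[s^r]$ for the coefficient of $s^r$, the tensors are given recursively by
\begin{align}
(k+1)!\,A_{rk}&=[s^r]\big(s^{k-1}\kappa_{k+1}-\cum_{k+1}(T^s_{r-1}(Z))\big),\label{e:recT}\\
\textstyle\sum_{k\ge1}\tA_{rk}[H_k(z)]&=-[s^r]\,S^s_{r-1}(T^s_r(z)).\label{e:recS}
\end{align}
We write $T_m=T_m^1$ and $S_m=S_m^1$.

\begin{proposition}\label{p:cf}
The recursions are well defined, and $A_{rk}=\tA_{rk}=0$ for $k>r+1$. Moreover:
\begin{enumerate}
\item[(a)] $T_m^s$ is the only map $z+\sum_{r=1}^ms^rP_r(z)$, with centered polynomial gradients $P_r$, such that $\cum_k(T_m^s(Z))\equiv s^{k-2}\kappa_k \pmod{s^{m+1}}$ for all $k\ge2$.
\item[(b)] $S_m^s(T_m^s(z))\equiv z\pmod{s^{m+1}}$.
\item[(c)] If $\|\kappa_k\|_*=O(\eps^{k-2})$ for $k\le r+2$, then $A_{rk}$ and $\tA_{rk}$ have norm $O(\eps^r)$. Changing each $\kappa_k$, $k\geq3$, by $O(\eta\eps^{k-2})$, with $\eta\le1$, changes them by $O(\eta\eps^r)$.
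\end{enumerate}
\end{proposition}

\begin{proof}
A gradient $P_r=\sum_kA_{rk}[H_k]$ contributes $(k+1)!A_{rk}$ to $[s^r]\cum_{k+1}(T_r^s(Z))$. Hence the congruences in (a) are equivalent to (\ref{e:recT}). The cumulant in (\ref{e:recT}) contributes terms $\cum(P_{r_1},\dots,P_{r_{k+1}})$ with $\sum r_i=r$ and $P_0(z)=z$. By induction their tables have at most $r+k+1$ entries, while a connected pairing needs $2k$. So $A_{rk}=0$ for $k>r+1$.

Property (b) is equivalent to (\ref{e:recS}). Giving $z$ weight $1$ and $s$ weight $-1$ shows inductively that the right side of (\ref{e:recS}) has degree at most $r+1$. Put $Y=T_r^s(Z)$. By (a), we may replace $H_k^s(Y)$ by $\wick{Y^k}$ in that right side. It is therefore centered, and (\ref{e:recS}) can be solved.

Apply Lemma \ref{l:diagram} to the joint cumulants of $(Y,Z)$, and then to the joint cumulants of $Z$ with the Wick polynomials of $Y$. By induction, $A_{rk}$ and $\tA_{rk}$ are fixed linear combinations of multilinear expressions in $\kappa_{k_1},\dots,\kappa_{k_l}$ with $\sum(k_i-2)=r$, each of norm at most $C\prod\|\kappa_{k_i}\|_*$. This gives (c).
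\end{proof}

The recursions also show that
\begin{equation}\label{e:top}
A_{r,r+1}-\frac{\kappa_{r+2}}{(r+2)!}\quad\text{and}\quad\tA_{r,r+1}+\frac{\kappa_{r+2}}{(r+2)!}\quad\text{depend only on }\kappa_2,\dots,\kappa_{r+1}.
\end{equation}
For any centered $Y$ put $S_m\{Y\}=Y+\sum_{r\le m}\sum_k\tA_{rk}[\wick{Y^k}]$. This equals $S_m(Y)$ when the $\kappa_k$ are the cumulants of $Y$.

\section{Needlet coefficients}\label{s:needlets}

\subsection{Background}

Fix $B>1$ and a smooth real function $b$ supported in $[B^{-1},B]$, with $\sum_{j\ge0}b^2(uB^{-j})=1$ for $u\ge1$. Given cubature points $\xi_{jk}$ with weights $\lambda_{jk}\approx B^{-2j}$, the needlets of \cite{NPW} are
\[
\psi_{jk}(x)=\sqrt{\lambda_{jk}}\sum_lb(lB^{-j})L_l(\langle x,\xi_{jk}\rangle),\qquad j\geq1,
\]
where $L_l$ is the kernel of the projection on spherical harmonics of degree $l$. For $1\le p\le\infty$ and all $\tau>0$ they satisfy
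\begin{equation}\label{e:loc}
\|\psi_{jk}\|_{L^p}\approx B^{j(1-2/p)},\qquad|\psi_{jk}(x)|\le C_\tau B^j\big(1+B^j\arccos\langle x,\xi_{jk}\rangle\big)^{-\tau}.
\end{equation}
A linear combination $g$ of needlets of scale $j$ contains only degrees in $[B^{j-1},B^{j+1}]$. The spectral decomposition of the Laplacian and the inequalities of Bernstein and Nikolskii give
\begin{equation}\label{e:bern}
\|g\|_{H^k}\le CB^{jk}\|g\|_{L^2},\quad\|g\|_{C^k}\le CB^{j(k+1)}\|g\|_{L^2},\quad\|\nabla g\|_{L^2}\ge B^{j-1}\|g\|_{L^2}.
\end{equation}

\subsection{The coefficients and their cumulants}

As in \cite{DMP}, let $N$ be a Poisson measure on $\mathbb S^2$ with intensity $R\nu$. Here $\nu=f\,dx$ is a probability and $0<\zeta_1\le f\le\zeta_2$. Put $\hat N=N-R\nu$, and assume throughout that
\[
\eps=B^j/\sqrt R\le1 .
\]
Choose any $d$ needlets $\psi_1,\dots,\psi_d$ of scale $j$, and let
\[
\tb_i=\frac{\hat N(\psi_i)}{\sqrt R\,\|\psi_i\|_{L^2(\nu)}},\qquad\Gamma=\operatorname{Cov}(\tb).
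\]
Let $\phi=(\phi_1,\dots,\phi_n)$ be an $L^2(\nu)$-orthonormal basis of their span, and $F=R^{-1/2}\hat N(\phi)$. Then $\tb=\Theta F$ for an injective matrix $\Theta$ with $\Theta\Theta^T=\Gamma$ and $\|\Theta\|_{HS}=\sqrt d$. Unless stated otherwise, $T_m$ and $S_m$ are built from $\kappa_k=\cum_k(F)$.

Viewing $\phi$ as a random vector on $(\mathbb S^2,\nu)$, we have $[\phi]_2=1$ and, by (\ref{e:bern}), $[\phi]_\infty=\sup|\phi|\le CB^j$. The next lemma therefore gives $\|\kappa_k\|_*=O(\eps^{k-2})$.

\begin{lemma}\label{l:cum}
Let $\phi^1,\dots,\phi^k$, $k\ge2$, be vector functions with $[\phi^i]_2\le a_i$ and $[\phi^i]_\infty\le a_iB^j$. Then the joint cumulant of the vectors $R^{-1/2}\hat N(\phi^i)$ has norm at most $\eps^{k-2}\prod_ia_i$.
\end{lemma}

\begin{proof}
The cumulant is $R^{1-k/2}\int\phi^1\otimes\dots\otimes\phi^k\,d\nu$. For a tensor $A$ of order $l\ge1$, Cauchy--Schwarz in the last $l-1$ indices gives
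\[
\int\langle A,\phi^1\otimes\dots\otimes\phi^l\rangle^2d\nu\le\|A\|_{HS}^2\,[\phi^1]_2^2\prod_{i=2}^l[\phi^i]_\infty^2 .
\]
Apply this to the inputs and to the outputs of a flattening, and use Cauchy--Schwarz in $L^2(\nu)$.
\end{proof}

\section{Bounds on a single cell}\label{s:cell}

Let $\nu_0$ be a probability on $[0,1]^2$ whose density lies between two fixed positive constants. Let $e=(e_0,\dots,e_q)$, with $e_0=1$, be an $L^2(\nu_0)$-orthonormal basis of the polynomials of degree at most $D$. For a Poisson measure $N_0$ of intensity $\Lambda\nu_0$, put $X=\Lambda^{-1/2}\hat N_0(e)$. Write $t^\perp=(0,t_1,\dots,t_q)$ and $\Sigma=\operatorname{diag}(1,\frac34,\dots,\frac34)$. The following is a version of the expansions of \cite{Davie,Zhang} that allows for the lattice coordinate $X_0$.

\begin{proposition}\label{p:cell}
Fix positive integers $D,K,M,\ell$. There is $M'\ge M$ such that, for all large $\Lambda$, one can find a centered vector $X^\circ$, with moments of each order bounded uniformly, and a map
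\[
Y^s(w)=\Sigma^{1/2}w+\sum_{r=1}^{M'}s^rP_r(w),
\]
with $P_r$ centered, $\deg P_r\le r+1$ and $\|P_r\|_*\le C\Lambda^{-r/2}$, for which the following hold. Here $X^\circ,W,G$ are independent.
\begin{enumerate}
\item[(i)] $\cum_k(Y^s(W)+\frac12G^\perp)\equiv s^{k-2}\cum_k(X)\pmod{s^{M+1}}$ for all $k\ge2$.
\item[(ii)] $\W_K(X,X^\circ+\frac12G^\perp)\le C\Lambda^{-\ell}$.
\item[(iii)] $\W_K(X^\circ+\sigma G,Y^1(W)+\sigma G)\le C\Lambda^{-\ell}$ for $\Lambda^{-2/5}\le\sigma\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that two laws on $\R^{q+1}$ have bounded moments of order $K+1$, and that their characteristic functions differ everywhere by at most $\eta\le1$. After convolution with $\mathcal N(0,a^2I)$, $a\leq1$, their densities $h,h'$ differ by at most $C\eta a^{-q-1}$. Splitting at $|x|=1/a$, the convolved laws satisfy
\[
\W_K^K\le C\int|x|^K|h-h'|\,dx\le C(\eta a^{-K-2q-2}+a).
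\]
Hence the original laws are at distance $\W_K\le C\eta^{c}$, where $c>0$ depends only on $q$ and $K$. It thus suffices to prove, for arbitrary $M'$, that the characteristic functions in (ii) and (iii) differ by $O(\Lambda^{-M'/8})$. We may ignore the centering of $X^\circ$, since (ii) forces its mean to be $O(\Lambda^{-\ell})$.

\emph{Step 1: small frequencies.} Take $Y^s=\Sigma^{1/2}T^s_{M'}$, with $T^s_{M'}$ built from the tensors $(\Sigma^{-1/2})^{\otimes k}\cum_k(X)=O(\Lambda^{1-k/2})$, $k\ge3$. Proposition \ref{p:cf} gives the bounds on $P_r$, and gives (i) modulo $s^{M'+1}$.

Replacing $\Lambda$ by $\Lambda/s^2$ in $X$ produces the cumulants $s^{k-2}\cum_k(X)$ and the characteristic function
\[
\exp\Big(-\int\!\!\int_0^1(1-u)\langle t,e\rangle^2\exp\big(isu\langle t,e\rangle/\sqrt\Lambda\big)\,du\,d\nu_0\Big).
\]
This function and the characteristic function of $Y^s(W)+\frac12G^\perp$ are smooth in $s\in[0,1]$, with $r$th derivatives $O(\Lambda^{-r/2}(1+|t|)^{3r})$. Their derivatives at $s=0$ are polynomials in $t$ times $e^{-|t|^2/2}$. They are therefore determined by the corresponding derivatives of the moments, and agree up to order $M'$. By Taylor's formula the two functions differ at $s=1$ by $O(\Lambda^{-M'/8})$ when $|t|\le\Lambda^{1/8}$.

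\emph{Step 2: large frequencies.} For polynomials $g$ of degree at most $D$, taken modulo constants in $2\pi\mathbb Z$,
\[
\int_{[0,1]^2}(1-\cos g)\,dx\ge c\min\Big(1,\min_{k\in\mathbb Z}\|g-2\pi k\|_{L^2}^2\Big).
\]
Near zero this follows from Taylor's formula. Elsewhere the left side is continuous and positive. It tends to $1$ at infinity, by the van der Corput bound $|\int e^{ig}dx|\le C\|g-g(0)\|_{L^2}^{-1/D}$ of \cite[Proposition 2.1]{SW}. Taking $g=\langle t,e\rangle/\sqrt\Lambda$, we get
\[
|\E e^{i\langle t,X\rangle}|\le e^{-c\min(|t|^2,\Lambda)}\quad\text{on the strip }|t_0|\le\pi\sqrt\Lambda .
\]

\emph{Step 3: construction of $X^\circ$.} Call a quantity negligible if it is $O(\Lambda^{-k})$ for every $k$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. The map $\chi(\Lambda^{-1/4}w)\sum_rP_r(w)$ is bounded, and its derivatives of positive order are $O(\Lambda^{-1/4})$. Adding $\Sigma^{1/2}w$ gives a diffeomorphism. The image of $W$ under it has a density $h$ in a bounded subset of the Schwartz space, and equals $Y^1(W)$ outside an event of negligible probability.

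Let $X^\circ$ have law proportional to
\[
\Lambda^{-1/2}\sum_{k\in\mathbb Z}\delta_{(k-\Lambda)/\sqrt\Lambda}(dx_0)\,h(x)\,dx_1\cdots dx_q .
\]
By Poisson summation, the Fourier transform of this measure differs from $\hat h(t)$ by at most $\sum_{k\ne0}|\hat h(t_0+2\pi k\sqrt\Lambda,t_1,\dots,t_q)|$. This is negligible on the strip. So the mass is $1$ up to a negligible error, $X^\circ$ has bounded moments, and the characteristic functions of $X^\circ$ and $Y^1(W)$ differ negligibly on the strip. Outside the strip $e^{-\sigma^2|t|^2/2}$ is negligible, which proves (iii).

In (ii), the zeroth coordinates of both vectors lie in $(\mathbb Z-\Lambda)/\sqrt\Lambda$, so by periodicity only the strip matters. Step 1 covers $|t|\le\Lambda^{1/8}$. On the rest of the strip both characteristic functions are negligible, by Step 2 and the decay of $\hat h$.
\end{proof}

\section{Multidimensional bounds}\label{s:multi}

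\subsection{A technical result}

We first show how to remove superfluous Gaussian variables. Let $\theta\le1$. Call $g^s=\sum_{r\geq0}s^rg_r$ \emph{$\theta$-regular} if it has bounded degree in $s$ and the $g_r$ are centered polynomial maps of bounded degree with $\|g_r\|_*\le C\theta^r$. The Gaussian divergence is $\delta v=\langle w,v\rangle-\operatorname{div}v$. It satisfies $\delta(A[H_k])=\langle A,H_{k+1}\rangle$.

\begin{proposition}\label{p:normal}
Write $w=(z,y)\in\R^n\times\R^{n'}$, and let $g^s(w)$ be $\theta$-regular with $g_0(w)=z$. Suppose that
\[
\cum_k(g^s(W))\equiv s^{k-2}\kappa'_k\pmod{s^{M+1}},\qquad k\geq2,
\]
where $\|\kappa'_k\|_*=O(\theta^{k-2})$. Let $T'_M,S'_M$ be built from the $\kappa'_k$. Then $Y=g^1(W)$ can be coupled with $Z$ so that
\[
[Y-T'_M(Z)]_p+[S'_M\{Y\}-Z]_p\le C\theta^{M+1}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: divergence-free flows.} Let $v$ be a centered polynomial vector field with $\delta v=0$. This means that each Hermite coefficient of $v$ has zero full symmetrization. For a centered polynomial map $P$, we claim that the derivative $\partial_vP=(\nabla P)v$ is centered and
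\begin{equation}\label{e:lie}
\|\partial_vP\|_*\le C\|v\|_*\|P\|_* .
\end{equation}
By the product formula for Hermite polynomials, the coefficients of $\partial_vP$ are sums of contractions of a coefficient $A$ of $P$ with a coefficient $A'$ of $v$, followed by a symmetrization. The first index of $A'$ is always contracted, and that of $A$ never is. If all indices of $A'$ are contracted, the term vanishes, because $A$ is symmetric in the indices concerned. The other terms have positive Hermite degree and are bounded by Lemma \ref{l:contr}. This proves the claim.

The local flow $\Phi_t$ of $v$ preserves the Gaussian measure. The expected length of a trajectory, up to time $1$ or explosion, is therefore at most $\E|v(W)|<\infty$. So the flow exists almost surely up to time $1$, and $\Phi_t(W)$ is standard Gaussian. Taylor's formula reads
\[
P\circ\Phi_1=\sum_{i=0}^M\frac{\partial_v^iP}{i!}+\int_0^1\frac{(1-t)^M}{M!}(\partial_v^{M+1}P)\circ\Phi_t\,dt .
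\]
Now suppose that $\|v\|_*\le C\theta^r$ with $r\ge1$. Let $\mathcal U_v$ be $\exp(s^r\partial_v)$ followed by truncation modulo $s^{M+1}$. For any $\theta$-regular $h^s$, (\ref{e:lie}) and Taylor's formula show that $\mathcal U_vh^s$ is $\theta$-regular and
\begin{equation}\label{e:flow}
\big[h^1(\Phi_1(W))-(\mathcal U_vh^s)(W)|_{s=1}\big]_p\le C\theta^{M+1}.
\end{equation}

\emph{Step 2: elimination.} For a centered polynomial map $P(w)\in\R^n$, we construct a centered field $v=(v_z,v_y)$ with $\delta v=0$ and $\|v\|_*\le C\|P\|_*$, such that $P+v_z$ is the gradient of a function of $z$. By applying coordinate projections to the coefficients, we may assume that $P$ has total Hermite degree $k$ and Hermite degree $l$ in $y$. Then $u=\delta(P,0)$ has degrees $k+1$ and $l$. The coefficient of $\nabla u$ is a multiple of the symmetrized coefficient of $(P,0)$, so $\|\nabla u\|_*\le C\|P\|_*$. Since $\delta\nabla u=(k+1)u$ and $\delta(0,\nabla_yu)=lu$, we can take
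\[
v=\Big(\frac{\nabla_zu}{k+1}-P,\,0\Big)\ \text{ if }l=0,\qquad v=\Big(-P,\,\frac{\nabla_yu}{l}\Big)\ \text{ if }l\ge1 .
\]
Starting from $g^s$, apply this for $r=1,\dots,M$ to the current coefficient of $s^r$, and act by the resulting $\mathcal U_{v_r}$. This leaves lower coefficients unchanged and adds $(v_r)_z$ to the $r$th. With $\mathcal U=\mathcal U_{v_M}\cdots\mathcal U_{v_1}$, all coefficients of $\mathcal Ug^s$ are then centered gradients in $z$.

\emph{Step 3: identification.} Modulo $s^{M+1}$, the operator $\mathcal U$ is multiplicative, as a product of exponentials of derivations. It also preserves Gaussian expectations, since $\E\partial_vh=\E[h\,\delta v]=0$. Hence it preserves cumulants, and Proposition \ref{p:cf}(a) gives $\mathcal Ug^s=T'^s_M(z)$.

Next let $h^s=g^s+\sum_{r\le M}\sum_ks^r\tA'_{rk}[\wick{(g^s)^k}]$, with the Wick powers of $g^s(W)$. For real $|s|\le1/\theta$, both $\|g^s\|_*$ and $\|s^r\tA'_{rk}\|_*$ are bounded. Lemma \ref{l:diagram} bounds the joint cumulants of $(g^s(W),W)$, and then those of $(h^s(W),W)$. So $\|h^s\|_*\le C$ for $|s|\le1/\theta$. As $h^s$ is a polynomial of bounded degree in $s$, it is $\theta$-regular. Moreover $h^s\equiv S'^s_M(g^s)$, whence $\mathcal Uh^s\equiv S'^s_M(T'^s_M(z))\equiv z$.

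Finally let $\Phi=\Phi_1^{v_1}\circ\dots\circ\Phi_1^{v_M}$. Realize $Y$ as $g^1(\Phi(W))$, and let $Z$ be the $z$-part of $W$. Applying (\ref{e:flow}) $M$ times to $g^s$ and to $h^s$ concludes the proof.
\end{proof}

\subsection{Growing dimension}

We can now state the main result.

\begin{theorem}\label{t:main}
For every integer $m\ge0$ and every $2\le p<\infty$ there is $C=C(m,p,B,\zeta_1,\zeta_2)$ with the following property. For all $j,R$ with $\eps=B^j/\sqrt R\le1$ and any $d$ needlets of scale $j$, the vector $F$ can be coupled with $Z\sim\mathcal N(0,I_n)$ so that
\begin{equation}\label{e:main}
[S_m(F)-Z]_p+[F-T_m(Z)]_p\le C\eps^{m+1}.
\end{equation}
Moreover,
\begin{align}
\W_p(S_m(F),Z)+\W_p(\tb,\Theta T_m(Z))&\le C\sqrt d\,\eps^{m+1},\label{e:mainW}\\
d_{TV}(S_m(F),Z)+d_{TV}(\tb,\Theta T_m(Z))&\le C\sqrt d\,\eps^{m+1}.\label{e:mainTV}
\end{align}
\end{theorem}

\begin{proof}[Proof of (\ref{e:main}) and (\ref{e:mainW})]
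The second bound follows from the first. We may take $p$ even. We may also take $\eps$ small, since otherwise any coupling will do, by Lemma \ref{l:close}. Set
\[
M=2m+1,\quad K=p(M+1),\quad\ell=p(m+1),\quad D=4\ell,\quad\eta=\eps^\ell,\quad\theta=\eps^{3/4}.
\]
By Proposition \ref{p:cf}(c) and Lemma \ref{l:close},
\begin{equation}\label{e:trunc}
[T_M(Z)-T_m(Z)]_p+[S_M(F)-S_m(F)]_p\le C\eps^{m+1},
\end{equation}
and this holds for any fixed $M\ge m$. So it is enough to prove (\ref{e:main}) with $T_M,S_M$ on the left side.

\emph{Step 1: cells.} Parametrize the sphere by radial projection of the six faces of a cube. Cut each face into $h^{-2}$ equal squares, where $h^{-1}=\lceil B^j\eps^{-1/4}\rceil$. Each cell has expected count $\Lambda\approx Rh^2\approx\eps^{-3/2}=\theta^{-2}$, and after rescaling it is of the type considered in Section \ref{s:cell}.

Let $\Pi$ and $\Pi_0$ be the projections in $L^2(\nu)$ on the cellwise polynomials of degree at most $D$ and on the cellwise constants. For $g=\langle u,\phi\rangle$ with $|u|=1$,
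\begin{equation}\label{e:approx}
\|g-\Pi g\|_{L^2}\le C\eta,\qquad\|g-\Pi g\|_{L^\infty}\le C\eta B^j,\qquad\|g-\Pi_0g\|_{L^2}\ge c\,\eps^{1/4}.
\end{equation}
The first bound is the Bramble--Hilbert estimate $Ch^{D+1}\|g\|_{H^{D+1}}$ combined with (\ref{e:bern}). The second follows from Taylor's formula and (\ref{e:bern}), because $\Pi$ is uniformly bounded on $L^\infty$. For the third, use on each cell the interpolation inequality
\[
h^2\|\nabla g\|_{L^2}^2\le C\big(\|g-a\|_{L^2}^2+h^4\|\nabla^2g\|_{L^2}^2\big),\qquad a\in\R .
\]
Summing over cells and using (\ref{e:bern}) gives $\|g-\Pi_0g\|_{L^2}^2\ge c(hB^j)^2-C(hB^j)^4$.

The Gram matrix of $\Pi\phi$ is $I+O(\eta)$ in operator norm. Multiplying $\Pi\phi$ by its inverse square root gives an orthonormal system $\phi'$ with $[\phi-\phi']_2\le C\eta$ and $[\phi-\phi']_\infty\le C\eta B^j$. Put $F_1=R^{-1/2}\hat N(\phi')$ and $\kappa'_k=\cum_k(F_1)$. By Lemma \ref{l:cum}, $F$ and $F_1$ are $(K,\eta)$-close, and $\|\kappa_k-\kappa_k'\|_*\le C\eta\eps^{k-2}$. Hence the coefficients of $T'_M,S'_M$ are within $O(\eta)$ of those of $T_M,S_M$.

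Let $X$ now be the concatenation of the independent vectors of Section \ref{s:cell} attached to the cells. Use $X^\circ$, $Y^s$ and $\perp$ cellwise in the same way. Then $F_1=JX$ for a matrix $J$ with $JJ^T=I_n$. By (\ref{e:approx}),
\begin{equation}\label{e:noise}
|(J^Tu)^\perp|=\|(I-\Pi_0)\langle u,\phi'\rangle\|_{L^2(\nu)}\ge c\,\eps^{1/4}|u| .
\end{equation}

\emph{Step 2: smoothing the counts.} Define
\[
F_2=J\big(X^\circ+\tfrac12G^\perp\big),\qquad F_3=J\big(Y^1(W)+\tfrac12G^\perp\big).
\]
Use the coupling of Proposition \ref{p:cell}(ii) independently in each cell. Within a cell the two vectors are $(K,\eta)$-close, by H\"older's inequality. The joint cumulants of the concatenated vectors are direct sums over the cells, and $\|J\|_{op}=1$. So $F_1$ and $F_2$ are $(K,\eta)$-close.

Let $\sigma=\eps^{1/2}\approx\Lambda^{-1/3}$. By (\ref{e:noise}), the covariance of $\frac12JG^\perp$ is at least $c\eps^{1/2}I\ge\sigma^2I$. Therefore $\frac12JG^\perp$ has the law of $\sigma JG+V$, for an independent centered Gaussian vector $V$. Consequently
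\[
F_2\overset{\rm law}=J(X^\circ+\sigma G)+V,\qquad F_3\overset{\rm law}=J(Y^1(W)+\sigma G)+V .
\]
Use the same $V$ in both, and Proposition \ref{p:cell}(iii) in each cell. This makes $F_2$ and $F_3$ $(K,\eta)$-close.

Glue the three couplings together. Lemma \ref{l:close}, applied to each of them, gives
\[
[F-F_3]_p+[S_M(F)-S'_M\{F_3\}]_p\le C\eta^{1/p}=C\eps^{m+1}.
\]

\emph{Step 3: reduction.} The map $g^s(w,w')=J(Y^s(w)+\frac12w'^\perp)$ is $\theta$-regular, because the coefficients of $Y^s$ are direct sums over the cells. The linear map $g_0$ has orthonormal rows, so after a rotation it is the projection on the first $n$ variables. By Proposition \ref{p:cell}(i), the cumulants of $g^s$ are $s^{k-2}\kappa'_k$ modulo $s^{M+1}$. Proposition \ref{p:normal} couples $F_3$ with $Z$, with error $O(\theta^{M+1})=O(\eps^{m+1})$. Since $[T'_M(Z)-T_M(Z)]_p\le C\eta$, one more gluing proves (\ref{e:main}).
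\end{proof}

For the total variation bound we need some regularity of the two laws.

\begin{lemma}\label{l:tv}
Suppose that $\sqrt n\,\eps^{m+1}\le1$.
\begin{enumerate}
\item[(a)] Let $P,v:\R^n\to\R^n$ be polynomial maps of bounded degree, with $P$ centered and $\|P\|_*\le C\eps$. Then $Y=Z+P(Z)$ satisfies $d_{TV}(Y,Y+v(Z))\le C(\|v(Z)\|_2+\eps^{m+1})$.
\item[(b)] For $y\in\R^n$, $d_{TV}(F,F+y)\le C(n|y|+\eps^{m+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $\|v\|_2\le1$, and let $k=2(m+1)$. Let $L$ be either $\nabla P(Z)$ or $\nabla^2P(Z)$, the latter viewed as the operator $y\mapsto\nabla^2P[y,\cdot]$ from $\R^n$ to $\R^n\otimes\R^n$. By Wick's formula, $\E(L^TL)^k$ is a sum over pairings of Hermite indices belonging to different factors. Each term is a product of $2k$ flattenings of coefficients of $P$, tensored with identities: the inputs of a factor are its matrix input and the indices paired with earlier factors. Hence
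\begin{equation}\label{e:trace}
\E\|L\|_{op}^{2k}\le\E\operatorname{tr}(L^TL)^k\le Cn\eps^{2k}\le C\eps^{m+1}.
\end{equation}
By hypercontractivity, the $L^p$ norms of a Hilbert-valued Gaussian polynomial of bounded degree, and of its derivatives, are at most $C$ times its $L^1$ norm. This applies to $v$ and to
\[
Q=\operatorname{tr}\big((16\nabla P^T\nabla P)^k\big)+16\|\nabla v\|_{HS}^2,\qquad\E Q\le C(\eps^{m+1}+\|v\|_2^2).
\]
Let $\chi\in[0,1]$ be a smooth function of $Q$, equal to $1$ for $Q\le\frac12$ and to $0$ for $Q\ge1$. For $t\in[0,1]$ put $w=\chi\,(I+\nabla P+t\nabla v)^{-1}v$. The inverse has norm at most $2$ where $\chi\ne0$. So
\[
|w|+\|\nabla w\|_{HS}\le C\|\nabla v\|_{HS}+C|v|\big(1+|\nabla Q|+\|\nabla^2P\|_{op}+\|\nabla^2v\|_{HS}\big).
\]
By (\ref{e:trace}) and Cauchy--Schwarz, $\|\delta w\|_2\le\|w\|_2+\|\nabla w\|_2\le C\|v\|_2$. For smooth compactly supported $g$, integration by parts gives
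\[
\frac d{dt}\E[\chi\,g(Y+tv)]=\E[g(Y+tv)\,\delta w].
\]
Integrate over $t$ and use $\mathbb P(\chi<1)\le2\E Q$.

(b) We may assume $\eps$ small. Write $N$ as the sum of two independent Poisson measures, one with intensity $\zeta_1R\,dx$. That one has at least $k=\lceil\zeta_1R\rceil$ points, except with probability $e^{-cR}\le e^{-c/\eps^2}$. By conditioning, it suffices to treat $F_0=R^{-1/2}\sum_{i\le k}\phi(x_i)$ with independent uniform $x_i$. Put
\[
\mathcal M=R^{-1}B^{-2j}\sum_{i\le k}\nabla\phi(x_i)\nabla\phi(x_i)^T .
\]
By (\ref{e:bern}), $\E\mathcal M\ge4c_0I$ for a constant $c_0>0$, and each summand has norm at most $C\eps^2$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} gives $\mathbb P(\lambda_{\min}(\mathcal M)\le2c_0)\le ne^{-c/\eps^2}\le C\eps^{m+1}$.

Let $\chi\in[0,1]$ be a Lipschitz function of $\lambda_{\min}(\mathcal M)$, equal to $0$ below $c_0$ and to $1$ above $2c_0$. Put $a=\chi\mathcal M^{-1}y$, and define a vector field on $(\mathbb S^2)^k$ by $v_i=R^{-1/2}B^{-2j}\nabla\phi(x_i)^Ta$. Then $\partial_vF_0=\chi y$, and
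\[
\operatorname{div}v=R^{-1/2}B^{-2j}\Big(\Big\langle\sum_i\Delta_{\mathbb S^2}\phi(x_i),a\Big\rangle+\sum_i\langle\nabla\phi(x_i),\nabla_ia\rangle\Big).
\]
The vectors $\Delta_{\mathbb S^2}\phi(x_i)$ are independent and centered, with second moment at most $CnB^{4j}$. So the first term contributes at most $C\sqrt n|y|$ to $\E|\operatorname{div}v|$. By (\ref{e:bern}), $|\nabla_ia|\le C|y|R^{-1}B^j|\nabla\phi(x_i)|$ and $\E|\nabla\phi(x_i)|^2\le CnB^{2j}$. So the second contributes at most $Cn\eps|y|$. Now integrate $\frac d{dt}\E[\chi g(F_0+ty)]=-\E[g(F_0+ty)\operatorname{div}v]$, as in (a).
\end{proof}

\begin{proof}[Proof of (\ref{e:mainTV})]
We may assume $\sqrt n\,\eps^{m+1}\le1$. Let $\sigma=\eps^{4(m+1)}$ and fix $M\ge6(m+1)$. By Lemma \ref{l:tv}, adding an independent $\sigma G$ changes the laws of $F$ and $T_M(Z)$ by $O(\eps^{m+1})$ in total variation. The smoothed laws are at total variation distance at most $\W_1(F,T_M(Z))/\sigma$. By (\ref{e:main}) at order $M$, it follows that
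\[
d_{TV}(F,T_M(Z))\le C\eps^{m+1}.
\]
Lemma \ref{l:tv}(a) with $v=T_M-T_m$, together with (\ref{e:trunc}), now gives $d_{TV}(F,T_m(Z))\le C\sqrt n\,\eps^{m+1}$.

It remains to compare $S_m(T_M(Z))$ with $Z$. Under the coupling of order $M$ with $p=4$, (\ref{e:trunc}) gives $\|S_m(F)-Z\|_2\le C\sqrt n\,\eps^{m+1}$. The coefficients of $S_m$ are bounded by a power of $n$, and the coordinates of $F$ and $T_M(Z)$ have bounded moments. Hence $\|S_m(F)-S_m(T_M(Z))\|_2\le Cn^{a}\eps^{M+1}$, where $a$ depends only on $m$. For $M$ large, $v=S_m\circ T_M-\mathrm{id}$ therefore satisfies $\|v(Z)\|_2\le C\sqrt n\,\eps^{m+1}$. Apply Lemma \ref{l:tv}(a) with $P=0$.
\end{proof}

\begin{corollary}\label{c:dmp}
\begin{enumerate}
\item[(a)] For every $\tau\geq2$ and $Z\sim\mathcal N(0,I_d)$,
\[
d_2(\tb,Z)\le\W_2(\tb,Z)\le C\sqrt d\,\big(\eps+(1+\rho)^{-\tau}\big).
\]
\item[(b)] If $B^{2j}\approx R^\alpha$ and $d\approx R^\beta$ with $\beta\le\alpha<1$, the distances in (\ref{e:mainW}) and (\ref{e:mainTV}) tend to zero when $\beta<(m+1)(1-\alpha)$. For a complete scale this condition is $\alpha<(m+1)/(m+2)$.
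\end{enumerate}
\end{corollary}

\begin{proof}
Part (b) is immediate, and (a) is trivial when $\rho<1$. At most $Cl$ centres lie at distance between $l\rho B^{-j}$ and $(l+1)\rho B^{-j}$ from a given one. By \cite[Lemma 5.1]{DMP}, the corresponding entries of $\Gamma$ are $O((l\rho)^{-\tau})$. Hence
\begin{equation}\label{e:cov}
\W_2(\Gamma^{1/2}Z,Z)\le\|\Gamma^{1/2}-I\|_{HS}\le\|\Gamma-I\|_{HS}\le C\sqrt d\,\rho^{-\tau}.
\end{equation}
Combine this with (\ref{e:mainW}) for $m=0$.
\end{proof}

\subsection{Sharpness}

Consider any sequence of configurations with $d\to\infty$, $\eps\to0$ and $\rho\to\infty$. We shall see that $\Gamma$ is eventually invertible, and we take $\Theta=\Gamma^{1/2}$. Let $Q_i=\sum_kA_{m+1,k}H_k$ and $\widetilde Q_i=\sum_k\tA_{m+1,k}H_k$ be the polynomials of one variable built from the cumulants of the single coefficient $\tb_i$. Put
\[
\Delta_m^2=\sum_{i=1}^d\E Q_i(Z_i)^2,\qquad\widetilde\Delta_m^2=\sum_{i=1}^d\E\widetilde Q_i(Z_i)^2 .
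\]

\begin{theorem}\label{t:sharp}
Let $m\ge0$, and let $\mathrm{dist}$ be $d_2$, $\W_1$ or $\W_2$.
\begin{enumerate}
\item[(a)] Up to errors $o(\sqrt d\,\eps^{m+1})$,
\[
\mathrm{dist}(\tb,\Gamma^{1/2}T_m(Z))=\Delta_m\quad\text{and}\quad\mathrm{dist}(S_m(F),Z)=\widetilde\Delta_m .
\]
\item[(b)] One can choose densities $\frac1{8\pi}\le f\le\frac3{8\pi}$ along the sequence so that eventually $\Delta_m\ge c\sqrt d\,\eps^{m+1}$. The same is true of $\widetilde\Delta_m$.
\item[(c)] If $\widetilde\Delta_m\ge c\sqrt d\,\eps^{m+1}$, then $d_{TV}(S_m(F),Z)\to0$ if and only if $\sqrt d\,\eps^{m+1}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Restrict each normalized needlet to the open cap of radius $\rho B^{-j}/2$ about its centre. These caps are disjoint. By (\ref{e:loc}), the discarded parts $r_i$ satisfy $\|r_i\|_{L^1}\le CB^{-j}$ and $\sum_i|r_i|\le CB^j\rho^{-3}$. So the vector $r=(r_i)$ has $[r]_\infty=o(B^j)$, and $[r]_2=o(1)$ by Schur's test. Lemma \ref{l:cum} shows that $\|\Gamma-I\|_{op}\to0$, and that $\kappa_k$ is within $o(\eps^{k-2})$ of the diagonal tensor with entries $\cum_k(\tb_i)$. On diagonal tensors the recursions (\ref{e:recT}) and (\ref{e:recS}) act coordinatewise.

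Take the coupling (\ref{e:main}) of order $m+1$ with $p=4$. By Proposition \ref{p:cf}(c), the pair $(Y,Y')=(\Gamma^{1/2}T_m(Z),\tb)$ satisfies
\begin{equation}\label{e:pair}
\|Y-Z\|_2=o(\sqrt d),\qquad\big\|Y'-Y-(Q_i(Z_i))_i\big\|_2=o(\sqrt d\,\eps^{m+1}).
\end{equation}
The pair $(Z,S_m(F))$ satisfies the same with $-\widetilde Q_i$ in place of $Q_i$. Here we also use Lemma \ref{l:close} and $\|\wick{F_i^k}-H_k(Z_i)\|_2=O(\eps)$. Both cases are now treated alike, and we write $\Delta$ for $\Delta_m$ or $\widetilde\Delta_m$. The upper bound for $\W_2$ follows from (\ref{e:pair}).

For the lower bound on $d_2$ we may pass to a subsequence and assume $\Delta\ge c\sqrt d\,\eps^{m+1}$. The polynomials $\bar Q_i=\sqrt d\,Q_i/\Delta$ then have bounded coefficients. Fix $0<\eta<\frac12$. Choose a smooth compactly supported $\chi_0:\R\to[0,1]$ with $\E[\bar Q_i^2(1-\chi_0)](Z_i)\le\eta$ for all $i$. Let
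\[
U(z)=d^{-1/2}\sum_iu_i(z_i),\qquad u_i'=\chi_0\bar Q_i,\quad\E u_i(Z_i)=0,\qquad V=|\nabla U|^2 .
\]
Then $|\nabla U|\le C$, while $\|\nabla^2U\|_{op}$ and $|\nabla V|$ are $O(d^{-1/2})$ and $\|\nabla^2V\|_{op}=O(1/d)$. Also $\E U(Z)^2\le C$, $\E V(Z)\le1$ and $\operatorname{Var}V(Z)\to0$.

Choose $a$ with $1+\|Y-Z\|_2+\|Y'-Z\|_2\ll a\ll\sqrt d$. Let $\chi\in[0,1]$ be smooth, equal to $1$ on $[0,1+\eta]$ and to $0$ beyond $1+2\eta$. The function $g=a\sin(U/a)\chi(V)$ satisfies
\[
|\nabla g|\le1+\eta+o(1),\qquad\|\nabla^2g\|_{op}\le C/a,\qquad\|\nabla g(Z)-\nabla U(Z)\|_2\to0 .
\]
Integrating $\nabla g$ along the segment from $Y$ to $Y'$ and using (\ref{e:pair}), we get
\[
\E g(Y')-\E g(Y)=\E\langle\nabla U(Z),(Q_i(Z_i))_i\rangle+o(\Delta)\ge(1-\eta-o(1))\Delta .
\]
Since $\eta$ is arbitrary, (a) follows.

(b) Let $v_i=B^{-j}\psi_i$. By (\ref{e:loc}) and (\ref{e:bern}), $v_i$ is $CB^j$-Lipschitz, and on a cap of radius $C_0B^{-j}$ about its centre it takes all values in an interval of length at least $c$. Let $D_i$ be the concentric cap of twice that radius. Given a monic polynomial $P$ of degree $m+3$, one of these values is at distance at least $c'$ from all its roots. So $\int_{D_i}|P(v_i)|\,dx\ge cB^{-2j}$. By the Hahn--Banach theorem there is $w_i$, supported in $D_i$ and with $|w_i|\le1$, such that
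\[
\int w_iv_i^k\,dx=0\quad(0\le k\le m+2),\qquad\int w_iv_i^{m+3}\,dx\ge cB^{-2j}.
\]
The caps $D_i$ are eventually disjoint. Compare the densities $f_0=1/(4\pi)$ and $f_1=f_0(1+\frac12\sum_iw_i)$. We have $\cum_k(\tb_i)=\eps^{k-2}\mu_k/\mu_2^{k/2}$, where $\mu_k=B^{2j}\int v_i^kf\,dx$. By (\ref{e:loc}), the other caps contribute $o(1)$ to $\mu_k$. Passing from $f_0$ to $f_1$ thus changes $\mu_2,\dots,\mu_{m+2}$ by $o(1)$, and $\mu_{m+3}$ by at least $c$. By (\ref{e:top}), the coefficient of $H_{m+2}$ in each $Q_i$ and each $\widetilde Q_i$ changes by at least $c\eps^{m+1}$. So in either case one of $f_0,f_1$ has the required property.

(c) Sufficiency is (\ref{e:mainTV}). Conversely, Taylor's formula, (\ref{e:pair}) and the law of large numbers show that $U(S_m(F))\ge U(Z)+\widetilde\Delta_m/2$ with probability tending to one. Since $U(Z)$ is tight, convergence in total variation forces $\widetilde\Delta_m\to0$.
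\end{proof}

\begin{corollary}
Let $f=1/(4\pi)$ and $b\ge0$. Assume, as in \cite[Corollary 5.6]{DMP}, that $B^{2j}\approx R^\alpha$, $d\approx R^\beta$, $0<\beta<\alpha<1$, and $\rho\approx B^j/\sqrt d$. With $\Psi(x)=(2\pi)^{-2}\int_{\R^2}b(|u|)e^{i\langle u,x\rangle}du$,
\[
d_2(\tb,Z)\sim c_b\frac{\sqrt d\,B^j}{\sqrt R},\qquad c_b=\frac{\sqrt{2\pi}}3\,\frac{\int_{\R^2}\Psi^3}{(\int_{\R^2}\Psi^2)^{3/2}}>0 .
\]
In particular, $d_2(\tb,Z)\to0$ if and only if $\alpha+\beta<1$.
\end{corollary}

\begin{proof}
For large $\tau$, the bound (\ref{e:cov}) is $o(\sqrt d\,\eps)$. Also $\Delta_0^2=\frac1{18}\sum_i\cum_3(\tb_i)^2$. By the Mehler--Heine formula, $B^{-2j}\lambda_{jk}^{-1/2}\psi_{jk}$ converges to $\Psi$ in normal coordinates dilated by $B^j$, and (\ref{e:loc}) provides domination. Hence
\[
\cum_3(\tb_i)/\eps\to\sqrt{4\pi}\,\textstyle\int\Psi^3\big/\big(\int\Psi^2\big)^{3/2}.
\]
Finally $\int\Psi^3=(2\pi)^{-4}\iint b(|u|)b(|v|)b(|u+v|)\,du\,dv>0$, because $b\geq 0$ and $b(1)=1$. Apply Theorem \ref{t:sharp}(a).
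\end{proof}

\begin{remark}
The proof of Theorem \ref{t:main} uses only (\ref{e:bern}), and not localization. It therefore covers any space of functions with degrees in $[B^{j-1},B^{j+1}]$ and, after enlarging $B$, any fixed number of adjacent scales. The lower bound on the degrees cannot simply be dropped, since the constant function gives a lattice variable. Like the standardization of $\tb$, the maps $S_m$ and $T_m$ depend on $f$ and $R$. We have not tracked the growth of the constants in $m$ and $p$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BC} V. Bally, L. Caramellino, Asymptotic development for the CLT in total variation distance, arXiv:1407.0896.
\bibitem{Bonis} T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, \emph{Probab. Theory Related Fields} 178 (2020).
\bibitem{Bonis2} T. Bonis, Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance, arXiv:2305.14248.
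\bibitem{BDMT} S. Bourguin, C. Durastanti, D. Marinucci, A. P. Todino, Spherical Poisson waves, arXiv:2203.04721.
\bibitem{CD} M. Castaldo, C. Durastanti, Spherical Poisson needlets with shrinking bandwidth, arXiv:2507.05072.
\bibitem{CMU} M. D. Cattaneo, R. P. Masini, W. G. Underwood, Higher-order Yurinskii coupling, arXiv:2611.41795.
\bibitem{CF} E. A. Cornish, R. A. Fisher, Moments and cumulants in the specification of distributions, \emph{Rev. Inst. Int. Statist.} 5 (1938).
\bibitem{Cruzeiro} A. B. Cruzeiro, \'Equations diff\'erentielles ordinaires: non explosion et mesures quasi-invariantes, \emph{J. Funct. Anal.} 54 (1983).
\bibitem{Davie} A. M. Davie, Polynomial perturbations of normal distributions, preprint, University of Edinburgh (2017).
\bibitem{Deprit} A. Deprit, Canonical transformations depending on a small parameter, \emph{Celestial Mech.} 1 (1969).
\bibitem{DMP} C. Durastanti, D. Marinucci, G. Peccati, Normal approximations for wavelet coefficients on spherical Poisson fields, arXiv:1207.7207.
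\bibitem{EMZ} R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, \emph{Ann. Probab.} 48 (2020).
\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang, X. Wang, Sharp fourth-moment Wasserstein CLT bounds, arXiv:2610.35354.
\bibitem{GS} L. Giraitis, D. Surgailis, Multivariate Appell polynomials and the central limit theorem, in \emph{Dependence in Probability and Statistics}, Birkh\"auser (1986).
\bibitem{HP} U. Haagerup, G. Pisier, Bounded linear operators between $C^*$-algebras, \emph{Duke Math. J.} 71 (1993).
\bibitem{Koike} Y. Koike, High-dimensional bootstrap and asymptotic expansion, arXiv:2404.05006.
\bibitem{MS} J. Mingo, R. Speicher, Sharp bounds for sums associated to graphs of matrices, \emph{J. Funct. Anal.} 262 (2012).
\bibitem{NPW} F. Narcowich, P. Petrushev, J. Ward, Localized tight frames on spheres, \emph{SIAM J. Math. Anal.} 38 (2006).
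\bibitem{NP} I. Nourdin, G. Poly, Convergence in total variation on Wiener chaos, \emph{Stochastic Process. Appl.} 123 (2013).
\bibitem{PZ} G. Peccati, C. Zheng, Multi-dimensional Gaussian fluctuations on the Poisson space, \emph{Electron. J. Probab.} 15 (2010).
\bibitem{Rio} E. Rio, Asymptotic constants for minimal distance in the central limit theorem, \emph{Electron. Commun. Probab.} 16 (2011).
\bibitem{Ruan} Y. Ruan, Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions, arXiv:2611.33258.
\bibitem{SW} E. M. Stein, S. Wainger, Oscillatory integrals related to Carleson's theorem, \emph{Math. Res. Lett.} 8 (2001).
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Zhai} A. Zhai, A high-dimensional CLT in $\W_2$ distance with near optimal convergence rate, \emph{Probab. Theory Related Fields} 170 (2018).
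\bibitem{Zhang} X. Zhang, A multi-dimensional central limit bound and its application to the Euler approximation for L\'evy-SDEs, \emph{ESAIM Probab. Stat.} 23 (2019).
\bibitem{Zhilova} M. Zhilova, New Edgeworth-type expansions with finite sample guarantees, arXiv:2006.03959.
\end{thebibliography}

\end{document}
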